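# On the Effect of Vanishing Transients on Learning Unstable Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification of a stochastic linear system from one open-loop trajectory, when the dynamics matrix converges exponentially fast to its limit instead of being exactly constant. Such a transient is harmless in stable and marginally stable systems. In unstable systems, below an explicit decay rate, we show that the limit can be learned if and only if the transient is confined to a quasi-analytic class. More precisely, let the $n$-th derivative of the transient be bounded in proportion to $M_n$. Under a white noise input, the minimax squared error at time $T$ has the order $(1+\sum_{n\le T}M_{n-1}/M_n)^{-1}$. This is $1/\log T$ for analytic transients. For Gevrey transients of size $\epsilon$, the squared error never falls below the order $1/\log(1/\epsilon)$. The white noise is essential: under any exogenous input of bounded power, even analytic transients can prevent consistent estimation.

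## I. Introduction

Linear stochastic differential equations are standard models of controlled processes, and their coefficients must often be estimated from one run. The task is most pressing under instability. A motivating example of Sadeghi Hafshejani and Shirani Faradonbeh [1] is a reactor that loses stability through a structural break, after which its new dynamics have to be identified. Such a break need not be instantaneous. The coefficients may relax to their new values, leaving a transient that soon becomes tiny. We ask whether this transient matters.

For time-invariant systems in discrete time, least squares has both asymptotic [2] and finite-time [3]–[5] guarantees. It can fail when an explosive eigenvalue has several independent eigenvectors [5]–[7], and instrumental variables have been proposed for that case [7]. Injected excitation also serves as an instrument in recent work on unstable plants under stabilizing feedback [8]. For systems that keep varying, irreducible identification errors are classical [9]. Here the variation dies out, and only its limit is sought.

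In continuous time, [1] applies a white noise input of magnitude $\kappa$. Its bounds on the squared error of least squares have the order $\log T/(\kappa^2T)$ for stable and marginally stable systems, and $1/\kappa^2$ for unstable ones. The sequels [10], [11] treat adaptive stabilization with piecewise constant inputs, and mention time-varying dynamics as an extension. All these guarantees assume a constant dynamics matrix. We know of no earlier minimax result for unstable systems with a vanishing transient.

We determine the minimax rate for this problem. When the transient decays more slowly than a threshold set by the eigenvalues, the trajectory length is replaced by the $T$-th partial sum of the Denjoy–Carleman series of the transient's smoothness class. For systems with both stable and unstable modes, the upper and lower bounds match simultaneously in the trajectory length, the input magnitude, the size of the transient, and the class. We also show that the slowdown disappears above the threshold, apart from a non-generic case, and that inputs of bounded power cannot replace white noise.

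The difficulty is that a decaying transient multiplies a growing state. Their product is an unknown force which is smooth but exponentially large, and it hides more of the response to the input as time passes. Our estimator discards what this force can imitate. It combines modulating functions [12] with instrumental variables [13], much as a smooth nuisance is removed in partially linear regression [14]. The lower bounds use the method of two fuzzy hypotheses [15], with a random transient that performs the imitation without seeing the input or the noise.

Section II formulates the problem and Section III defines the estimator. The results are stated in Section IV, proved in Section V, and illustrated in Section VI. The auxiliary lemmas are proved in the appendices.

*Notation and Terminology.* We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $\dagger$ for the pseudoinverse, and $x^+=\max\{x,0\}$. The largest and smallest real parts of the eigenvalues of $A$ are $\alpha(A)$ and $\beta(A)$. The total variation distance between the laws of two random elements is $d_{TV}$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

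## II. Problem Formulation

The state $X_t\in\mathbb R^p$ starts from a fixed point $x_0$ and satisfies

$$dX_t=\big((A_*+\Delta_t)X_t+BU_t\big)\,dt+C\,d\mathbb W_t. \tag{1}$$

Here $\mathbb W$ is a standard Wiener process, $U$ is the input, and $B$ is known. The matrix $A_*$ and the deterministic matrix function $\Delta$, called the *transient*, are unknown. The goal is to estimate $A_*$ from the state and the input on $[0,T]$, for an integer $T\ge1$. The model of [1] is the case $\Delta=0$.

**Assumption 1.** The matrices $BB^\top$ and $CC^\top$ are positive definite.

The condition on $C$ is used only in the lower bounds. To measure smoothness, let $M_0=1$ and $M_n=m_1\cdots m_n$, where $m_1\ge1$ and $m_n/n$ is nondecreasing. For a smooth function $f$ on $[0,\infty)$, define

$$[f]_s=\sup_{n\ge0,\ t\ge0}\frac{\|f^{(n)}(t)\|}{M_ne^{st}}.$$

Since $M_n/n!$ is a product of nondecreasing factors, each at least one, we have

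$$n!\le M_n\le m_n^n,\qquad \binom nj M_jM_{n-j}\le M_n. \tag{2}$$

**Assumption 2.** The transient is *admissible*: $[\Delta]_{-\gamma}\le\epsilon$, for given $\epsilon,\gamma>0$.

**Remark 1.** The choice $m_n=n$ gives analytic transients, and $m_n=n^s$ with $s>1$ gives Gevrey ones. By the Denjoy–Carleman theorem [16, Ch. 19], the functions satisfying $\sup|f^{(n)}|\le b^{n+1}M_n$ for some $b$ and all $n$ are determined by their Taylor series at a point exactly when $\sum_n1/m_n=\infty$. In that case, we call $M$ *quasi-analytic*. Our proofs do not use this theorem.

An estimator is *consistent on* a set $\mathcal A$ if it converges in probability to $A_*$ for every $A_*\in\mathcal A$ and every admissible $\Delta$.

## III. Design of Exogenous Input and Estimator

### A. Exogenous Input

Except in Theorem 2, we use the input of [1], namely $U_t\,dt=\kappa\,d\mathbb U_t$. Here $\kappa\ge1$, and $\mathbb U$ is an observed standard Wiener process independent of $\mathbb W$. Thus

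$$dX_t=(A_*+\Delta_t)X_t\,dt+dN_t,\qquad N_t=\kappa B\mathbb U_t+C\mathbb W_t.$$

Fix $L,\bar\epsilon>0$, assume $\kappa\epsilon\le\bar\epsilon$, and put $L_1=1+L+\bar\epsilon$. The estimator is designed for $\|A_*\|\le L$.

### B. Instrumental Variable Estimator

Choose an integer $1\le h\le T$ and an even integer $K\ge K_0=8L_1e^{L_1}$. Divide $[0,T]$ into the block $[0,h]$ and the unit blocks $[n-1,n]$, for $h<n\le T$. Assign the degree $d=Kh$ to the first block, and the degree $d=K\lceil m_n\rceil$ to $[n-1,n]$.

On each block, take the orthonormal Legendre polynomials of degrees $d,\dots,2d-1$, extended by zero. Let $\{\phi_i\}$ be the resulting finite family, and compute

$$x_i=\int\phi_iX_t\,dt,\qquad y_i=\int\phi_i\,(dX_t-\kappa B\,d\mathbb U_t),\qquad z_i=\int\phi_iB\mathbb U_t\,dt.$$

The estimate is

$$\widehat A_T=\Big(\sum_iy_iz_i^\top\Big)\Big(\sum_ix_iz_i^\top\Big)^{\dagger}. \tag{3}$$

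Unless stated otherwise, we take

$$h=\min\Big\{T,\ \Big\lceil L_1^{-1}\log\Big(e+\frac1{\kappa\epsilon}\Big)\Big\rceil\Big\}. \tag{4}$$

## IV. Main Results

Define the *effective length* of the trajectory and the *critical decay rate* by

$$\mathcal T=\min\Big\{T,\ \log\Big(e+\frac1{\kappa\epsilon}\Big)\Big\}+\sum_{n=1}^T\frac{M_{n-1}}{M_n},\qquad \gamma_*(A)=\alpha(A)-\beta(A)^+.$$

**Theorem 1.** The following hold with constants $K,c_1,c_2>0$ that do not depend on $T$, $\kappa$, $\epsilon$, or $M$.

(a) For every $\delta\in(0,1)$, there are $K$ and $c_1$ such that, for all $\|A_*\|\le L$ and all admissible $\Delta$, with probability at least $1-\delta$,

$$\|\widehat A_T-A_*\|^2\le\frac{c_1}{\kappa^2\mathcal T}.$$

(b) Let $\gamma<\gamma_*(A_0)$, and let $\mathcal A$ be a neighborhood of $A_0$. There is $c_2$ such that, for every estimator $\widetilde A_T$, some $A_*\in\mathcal A$ and some admissible $\Delta$ give, with probability at least $1/3$,

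$$\|\widetilde A_T-A_*\|^2\ge
\begin{cases}c_2/(\kappa^2\mathcal T),&\beta(A_0)\le0,\\[2pt]
c_2\min\{\epsilon^2,\ 1/(\kappa^2\mathcal T)\},&\beta(A_0)>0.\end{cases}$$

The condition $\gamma_*(A_0)>0$ holds for every unstable matrix whose eigenvalues do not all lie on one vertical line.

Intuitively, near time $n$ the force $\Delta_tX_t$ can imitate signals of frequency up to about $m_n$. The response to the input has a spectral density of order $\kappa^2/\omega^2$ at high frequencies $\omega$. So the $n$-th unit of time contributes only $\int_{m_n}^\infty\kappa^2\omega^{-2}d\omega=\kappa^2/m_n$ to the information.

**Corollary 1.** Fix $\kappa$, $\epsilon$, and $M$. Let $\mathcal A$ be a bounded neighborhood of $A_0$, where $\gamma<\gamma_*(A_0)$. An estimator consistent on $\mathcal A$ exists if and only if $M$ is quasi-analytic.

The next result shows that the positive half of this statement depends on the white noise input.

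**Theorem 2.** In (1), let $U$ be an observed process independent of $\mathbb W$, whose law does not depend on $(A_*,\Delta)$, with $\sup_t\mathbb E\|U_t\|^2<\infty$. Let $A_0$ be symmetric and commute with $CC^\top$, with $\beta(A_0)<0$ and $\alpha(A_0)>\gamma$. Then for every $\epsilon>0$ and every $M$, including $M_n=n!$, no estimator is consistent on any neighborhood of $A_0$.

Such matrices $A_0$ exist for every $C$ when $p\ge2$. Finally, the slowdown disappears above the critical rate.

**Proposition 1.** Fix $A_*$ with $\|A_*\|\le L$ and $\gamma>\gamma_*(A_*)$.

(a) Suppose $\gamma>\alpha(A_*)$, which is automatic if $\beta(A_*)\le0$. Then Theorem 1(a) holds for the choice $h=T$, with $T$ in place of $\mathcal T$ and constants that depend on $A_*$.

(b) Suppose $\beta(A_*)>0$ and every eigenvalue has a single Jordan block. Then the error of the least squares estimator of [1] is $O_P(e^{-cT})$ for some $c>0$.

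**Remark 2.** Part (a) covers all stable and marginally stable systems, for every $\gamma>0$. We do not settle the boundary $\gamma=\gamma_*$. Nor do we settle the range $\gamma_*<\gamma\le\alpha$ when $\beta>0$ and some eigenvalue has several Jordan blocks. The dependence of the constants on the dimension and on $\delta$ is not optimized.

## V. Proofs of the Theorems and Auxiliary Lemmas

We state three lemmas and then derive the results. Implicit constants may depend on the dimensions, $B,C,x_0,\gamma,L,\bar\epsilon$, and, in the lower bounds, on $A_0$ and $\mathcal A$. Unless stated otherwise, they do not depend on $T,\kappa,\epsilon,M,K,h$, or $\delta$.

The first lemma shows that the functions $\phi_i$ remove the explosive part of the trajectory.

**Lemma 1.** Suppose $\|A_*\|\le L$, and $h$ is such that

$$\mathbb E\int_0^h\|\Delta_tX_t\|^2dt\lesssim1. \tag{5}$$

Let $r_i=\int\phi_i(X_t-N_t)\,dt$ and $b_i=\int\phi_i\Delta_tX_t\,dt$. Then

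$$\mathbb E\sum_i\|r_i\|^2\lesssim\frac{\kappa^2h}{K^2},\qquad \mathbb E\sum_i\|b_i\|^2\lesssim1.$$

The second lemma approximates a rough process by functions whose derivative bounds may grow exponentially in time.

**Lemma 2.** For $\mu>0$, there are real functions $g_1,g_2,\dots$, not depending on $T$, such that $\sum_i[g_i]_\mu\lesssim1$ and the following holds. For each integer $1\le k_0\le T+1$, there are functionals $\lambda_i$, each a multiple of a point evaluation and only finitely many nonzero, with the properties below. Let $f$ be a continuous process on $[0,\infty)$ satisfying

$$\mathbb E\|f_t\|^2\lesssim1,\qquad \mathbb E\|f_t-f_s\|^2\lesssim|t-s|, \tag{6}$$

and put $\bar f=\sum_i\lambda_i(f)g_i$.

(i) We have $\sup_t\mathbb E\|\bar f_t\|^2\lesssim1$, as well as

$$\mathbb E\sum_i\|\lambda_i(f)\|^2\lesssim e^{-\mu k_0/2}\,\mathbf 1\{k_0\le T\},\qquad
\mathbb E\int_0^T\|f_t-\bar f_t\|^2dt\lesssim k_0+\sum_{n\le T}\frac1{m_n}.$$

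(ii) If $k_0=1$ and $\mathbb E\|f_t-f_s\|^2\lesssim|t-s|^2$, then $\mathbb E\int_0^T\|f_t-\bar f_t\|^2dt\lesssim1$.

(iii) Let $k_0=1$, and let $f$ be a scalar centered Gauss–Markov process with $|\mathrm{corr}(f_s,f_t)|\le e^{-c|t-s|}$, where $c>0$. Then the covariance operator of $f-\bar f$ on $L^2[0,T]$ satisfies $\|\mathrm{Cov}(f-\bar f)\|_F\lesssim1$.

The constants may depend on $\mu$, and in (iii) on $c$.

The third lemma is a standard comparison of Gaussian laws; see [17] for sharp versions.

**Lemma 3.** Let $\xi$ be a sequence of independent standard Gaussians, and let $\mathcal V$ be a Gaussian element of $\ell^2$.

(i) If $\mathcal V$ is affine in $\xi$, then $d_{TV}(\xi+\mathcal V,\xi)\le7(\mathbb E\|\mathcal V\|^2)^{1/2}$.

(ii) If $\mathcal V$ is centered and independent of $\xi$, then $d_{TV}(\xi+\mathcal V,\xi)\le2\|\mathrm{Cov}(\mathcal V)\|_F$.

### A. Proof of Theorem 1(a)

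Let $P_j$ be the orthonormal Legendre polynomial of degree $j$ on an interval of length $\ell$. For $j\ge1$, the classical recurrence shows that

$$a_{j+1}P_{j+1}-a_jP_{j-1},\qquad a_j=\frac{\ell}{2\sqrt{4j^2-1}}, \tag{7}$$

is a primitive of $P_j$ that vanishes at both endpoints. Its squared $L^2$ norm is of order $\ell^2/j^2$. Let $\psi_i$ be this primitive of $\phi_i$. Then $\|\psi_i\|_{L^2}\lesssim1/K$, and

$$v:=\sum_i\|\psi_i\|_{L^2}^2\asymp\frac{\mathcal T_h}K,\qquad \mathcal T_h:=h+\sum_{h<n\le T}\frac1{m_n}.$$

By (7), each row of the Gram matrix of $\{\psi_i\}$ has at most three nonzero entries. Hence its squared Frobenius norm is $\lesssim v/K^2\lesssim v^2/K$.

Suppose (5) holds. Integration by parts gives $z_i=-B\int\psi_i\,d\mathbb U$ and $x_i-r_i=-\int\psi_i\,dN$. So $\sum_i(x_i-r_i)z_i^\top$ has mean $\kappa vBB^\top$. By Wick's formula, each of its entries has variance $\lesssim\kappa^2v^2/K$. Lemma 1 and the Cauchy–Schwarz inequality also give

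$$\mathbb E\Big\|\sum_ir_iz_i^\top\Big\|\lesssim\frac{\kappa\sqrt{hv}}{K}\lesssim\frac{\kappa v}{\sqrt K}.$$

Therefore $\mathbb E\|\sum_ix_iz_i^\top-\kappa vBB^\top\|\lesssim\kappa v/\sqrt K$. Choose $K$ large in terms of $\delta$. By Markov's inequality, with probability at least $1-\delta/2$, the smallest singular value of $\sum_ix_iz_i^\top$ is at least $\kappa v\lambda_{\min}(BB^\top)/2$.

Next, $y_i=A_*x_i+b_i+w_i$, where $w_i=C\int\phi_i\,d\mathbb W$. On the preceding event,

$$\widehat A_T-A_*=\Big(\sum_i(b_i+w_i)z_i^\top\Big)\Big(\sum_ix_iz_i^\top\Big)^{-1}.$$

The $w_i$ are independent centered Gaussians of covariance $CC^\top$, and are independent of $\mathbb U$. Together with Lemma 1, this shows that the first factor has expected norm $\lesssim\sqrt v$. Thus, with probability at least $1-\delta$,

$$\|\widehat A_T-A_*\|^2\lesssim\frac{K}{\delta^2\kappa^2\mathcal T_h}. \tag{8}$$

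Variation of constants gives $\mathbb E\|X_t\|^2\lesssim\kappa^2e^{2L_1t}$. For $h$ in (4), the left side of (5) is therefore $\lesssim\kappa^2\epsilon^2e^{2L_1h}\lesssim1$. Finally, $m_n\ge1$ gives $\mathcal T_h\ge\max\{h,\sum_{n\le T}1/m_n\}\gtrsim\mathcal T$. ∎

### B. Proof of Theorem 1(b)

*Step 1: Coordinates.* If $\beta(A_0)=0$, replace $A_0$ with $A_0-sI$ for a small $s>0$. We may thus assume $\beta=\beta(A_0)\ne0$. Put $\alpha=\alpha(A_0)$ and $\mu=\alpha-\gamma>\beta^+$.

A change of basis affects only constants. So let $A_0=\mathrm{diag}(A_1,A_2)$, where $A_2$ carries the eigenvalues of real part $\beta$. Write $X=(X^1,S)$ and $N=(N^1,N^2)$ accordingly.

Take a left eigenvector of $A_1$ whose eigenvalue has real part $\alpha$. Its real and imaginary parts give a real matrix $R$, with one or two independent rows, such that $RA_1=FR$ and $F-\alpha I$ is skew-symmetric.

Under both hypotheses below, $dX^1=A_1X^1dt+dN^1$. Hence

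$$Y_t:=e^{-Ft}RX^1_t=RX_0^1+\int_0^te^{-Fs}R\,dN_s^1$$

converges to a Gaussian vector $Y_\infty$ whose covariance is at least a constant times $\kappa^2I$. Doob's inequality gives $\mathbb E\sup_{k\le t\le k+1}\|Y_\infty-Y_t\|\lesssim\kappa e^{-\alpha k}$. Since $\mu<\alpha$, for a small constant $c>0$ the event

$$\mathcal E=\Big\{\|Y_\infty\|\ge c\kappa,\ \ \sup_te^{\mu t}\|Y_\infty-Y_t\|\le\kappa/c\Big\}$$

has probability at least $0.99$. On $\mathcal E$, the scalar $\chi_t=Y_\infty^\top(Y_\infty-Y_t)/\|Y_\infty\|^2$ satisfies $|\chi_t|\lesssim e^{-\mu t}$.

*Step 2: Two hypotheses.* Let $A_\theta=A_2+\theta I$, for $0<\theta\le\theta_0$. Choose the constant $\theta_0$ so that $\theta_0\le|\beta|/2$, $\beta+\theta_0<\mu$, and all the matrices $\mathrm{diag}(A_1,A_\theta)$ lie in $\mathcal A$.

Let $\Xi_0,\Xi_1,\dots$ be matrices with independent standard Gaussian entries, independent of $(\mathbb U,\mathbb W)$, each mapping the space of $Y$ to that of $S$. With $g_i$ from Lemma 2 and $\eta=c_0\epsilon$, define

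$$\Gamma_t=\mathbf 1\{\beta>0\}\,e^{A_\theta t}\Xi_0+\sum_{i\ge1}g_i(t)\Xi_i,\qquad G_t=\eta\,\Gamma_te^{-Ft}.$$

Let $H$ solve $H'=\mathcal LH+G$ with $H_0=0$, where $\mathcal LH=A_2H-HF$. The hypotheses are

$$\mathsf H_0:\ A_*=\mathrm{diag}(A_1,A_2),\qquad\Delta_t=\begin{bmatrix}0&0\\G_tR&0\end{bmatrix},$$

$$\mathsf H_1:\ A_*=\mathrm{diag}(A_1,A_\theta),\qquad\Delta_t=\begin{bmatrix}0&0\\(G_t-\theta H_t)R&0\end{bmatrix}.$$

We check admissibility. Since $M_n\ge n!$, we have $[e^{A_\theta t}]_\mu\lesssim1$, and so $\mathbb E[\Gamma]_\mu^2\lesssim1$ by Minkowski's inequality. By (2), $\binom njM_{n-j}\le M_n/j!$. Leibniz's rule then gives $[G]_{-\gamma}\le\eta e^{\|F\|}[\Gamma]_\mu$.

The eigenvalues of $\mathcal L$ have real part $\beta-\alpha<-\gamma$, so $\|H_t\|\lesssim[G]_{-\gamma}e^{-\gamma t}$. The identity

$$H^{(n)}=\mathcal L^nH+\sum_{j=1}^n\mathcal L^{j-1}G^{(n-j)},$$

with $M_{n-j}\le M_n/j!$, yields $[H]_{-\gamma}\lesssim[G]_{-\gamma}$. So for a small constant $c_0$, both transients are admissible with probability at least $0.99$.

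*Step 3: The difference between the hypotheses.* Under $\mathsf H_0$,

$$dS=(A_2S+\eta\Gamma_tY_t)\,dt+dN^2. \tag{9}$$

Under $\mathsf H_1$, the drift has the additional term $\theta\widetilde S$, where $\widetilde S=S-HRX^1$. The equation for $H$ makes the explosive forcing cancel:

$$d\widetilde S=A_\theta\widetilde S\,dt+d\widetilde N,\qquad d\widetilde N=dN^2-H_tR\,dN^1,\qquad\widetilde S_0=S_0. \tag{10}$$

If $\beta<0$, put $f=\widetilde S$. If $\beta>0$, put $f_t=-\int_t^\infty e^{A_\theta(t-s)}d\widetilde N_s$, so that $\widetilde S_t=f_t+e^{A_\theta t}\zeta$ with $\zeta=S_0-f_0$.

The process $H$ is independent of $N$ and has bounded second moments. The Itô isometry therefore gives $\mathbb E\|f_t\|^2\lesssim\kappa^2$ in both cases. Since $f$ solves the differential equation in (10), the process $f/\kappa$ satisfies (6).

*Step 4: Hiding the difference.* Condition on $\mathcal G=\sigma(\mathbb U,N^1)$, which determines $X^1$, $Y$, and $\mathcal E$. Since $CC^\top$ is positive definite, $N^2$ is the sum of a $\mathcal G$-measurable process and $\Sigma^{1/2}\mathbb V$. Here $\Sigma$ is a fixed positive definite matrix, and $\mathbb V$ is a standard Wiener process independent of $\mathcal G$.

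Let $\xi$ list the entries of all the $\Xi_i$ and the Haar coefficients of $d\mathbb V$ on $[0,\infty)$. Given $\mathcal G$, equation (9) makes $S$ a fixed function of $\xi$.

Define the shift $\mathcal V[f]$ of $\xi$ as follows. For $i\ge1$, it adds $\eta^{-1}\lambda_i(f)Y_\infty^\top/\|Y_\infty\|^2$ to $\Xi_i$. To $d\mathbb V_t$, it adds

$$\Sigma^{-1/2}\big(f_t-\bar f_t+\chi_t\bar f_t\big)\mathbf 1\{t\le T\}\,dt.$$

The first change increases $\eta\Gamma_tY_t$ by $(1-\chi_t)\bar f_t$. So together, the two changes add exactly $f_t$ to the drift in (9) on $[0,T]$.

Take $k_0=\min\{T+1,\lceil4\mu^{-1}\log(e+1/(\kappa\epsilon))\rceil\}$. Lemma 2(i), applied to $f/\kappa$, gives

$$\mathbb E\big[\|\mathcal V[f]\|^2\mathbf 1_{\mathcal E}\big]\lesssim\epsilon^{-2}e^{-\mu k_0/2}\mathbf 1\{k_0\le T\}+\kappa^2\Big(k_0+\sum_{n\le T}\frac1{m_n}\Big)\lesssim\kappa^2\mathcal T.$$

If $\beta>0$, also add $\eta^{-1}\zeta Y_\infty^\top/\|Y_\infty\|^2$ to $\Xi_0$, and $\Sigma^{-1/2}\chi_te^{A_\theta t}\zeta\,dt$ to $d\mathbb V_t$. This adds $e^{A_\theta t}\zeta$ to the drift. Its expected squared norm on $\mathcal E$ is $\lesssim\epsilon^{-2}+\kappa^2$, because $\beta+\theta_0<\mu$.

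Let $\mathcal V$ be $\theta$ times the total shift. The path of $S$ on $[0,T]$ under $\mathsf H_1$ is then the solution of (9), evaluated at $\xi+\mathcal V$. Given $\mathcal G$, the process $H$ is linear in $\xi$, so $f$, $\zeta$, and $\mathcal V$ are affine in $\xi$. By Lemma 3(i), the laws $\mathbb P_0,\mathbb P_1$ of the data satisfy

$$d_{TV}(\mathbb P_0,\mathbb P_1)\le0.01+c_3\theta\big(\kappa\sqrt{\mathcal T}+\epsilon^{-1}\mathbf 1\{\beta>0\}\big). \tag{11}$$

*Step 5: Conclusion.* Take $\theta$ to be a small constant divided by the last parenthesis in (11), so that the distance is at most $0.1$. The two values of $A_*$ are at a distance $2\rho\asymp\theta$. For any estimator, the two probabilities of an error of at least $\rho$ sum to at least $0.9$. One of them is at least $0.45$. After discarding inadmissible transients, some admissible $\Delta$ has an error probability of at least $0.44$. ∎

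### C. Proof of Corollary 1

If $\sum1/m_n=\infty$, then $\mathcal T\to\infty$. Apply Theorem 1(a) with $\delta=\delta_T\to0$ so slowly that $c_1/\mathcal T\to0$. The resulting estimator is even uniformly consistent.

Otherwise $\mathcal T$ is bounded, and one fixed $\theta$ makes (11) at most $0.1$ for all $T$. The two hypotheses then do not depend on $T$. For a consistent estimator, dominated convergence would make each error probability in Step 5 at most $0.01+o(1)$. This contradicts their sum being at least $0.9$. ∎

### D. Proof of Theorem 2

Here constants may also depend on $\epsilon$ and the input. Diagonalize $A_0$ and $CC^\top$ in one orthonormal basis. Let $S$ be a single coordinate with eigenvalue $\beta$, and let $u_t$ be the same coordinate of $BU_t$.

Repeat the construction of Section V-B with $\kappa=1$, $k_0=1$, $N_t=\int_0^tBU_s\,ds+C\mathbb W_t$, and $\mathcal G=\sigma(U,N^1)$. The bound on $\mathbb P(\mathcal E)$ still holds. Indeed, $Y_\infty$ is Gaussian with a fixed positive variance given $U$, and $\mathbb E\int_0^\infty e^{-\gamma s}\|U_s\|\,ds<\infty$.

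Since $CC^\top$ is diagonal, $dN^2=u_t\,dt+\sigma\,d\mathbb V_t$ for some $\sigma>0$. With $a=\beta+\theta\le\beta/2<0$, equation (10) gives $\widetilde S=f^1+f^2+\sigma O$, where

$$f^1_t=e^{at}S_0+\int_0^te^{a(t-s)}u_s\,ds,\qquad f_t^2=-\int_0^te^{a(t-s)}H_sR\,dN^1_s,\qquad O_t=\int_0^te^{a(t-s)}d\mathbb V_s.$$

The process $f^1$ satisfies the hypotheses of Lemma 2(ii). Since $H$ decays exponentially in mean square, $\mathbb E\int_0^\infty|f^2_t|^2dt\lesssim1$. Neither process depends on $\mathbb V$.

To handle $O$, note that for every compactly supported $\varphi\in L^2$,

$$\mathrm{Var}\int\varphi_t\,(d\mathbb V_t+\theta O_t\,dt)=\int\varphi_t^2\,dt+\iint\varphi_s\varphi_t\big(\theta e^{a|t-s|}+\theta^2\,\mathbb EO_sO_t\big)\,ds\,dt.$$

So the law of the data under $\mathsf H_1$ is unchanged if we replace $\theta O$ with an *independent* centered Gaussian process $Z$ whose covariance is the last parenthesis. For $t\ge s$, this covariance equals $e^{a(t-s)}\mathbb EZ_s^2$, and $\mathbb EZ_s^2$ is nondecreasing. Hence $Z/\sqrt\theta$ satisfies the hypotheses of Lemma 2(iii).

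Now $S$ is the solution of (9), evaluated at $\xi+\mathcal V_1+\mathcal V_2$, with the following two shifts.

- The shift $\mathcal V_1$ consists of $\theta\mathcal V[f^1]$ and the addition of $\theta\sigma^{-1}f_t^2\,dt$ to $d\mathbb V_t$. Given $\mathcal G$, it is affine in $\xi$. Moreover, $\mathbb E[\|\mathcal V_1\|^2\mathbf 1_{\mathcal E}]\lesssim\theta^2$.
- The shift $\mathcal V_2=\mathcal V[\sigma Z]$ is, given $\mathcal G$, centered Gaussian and independent of $\xi$. It is the sum of the shift by $Z-\bar Z$ on $[0,T]$ and a remainder whose conditional second moment on $\mathcal E$ is $\lesssim\theta$.

The covariance of a sum of two terms is at most twice the sum of their covariances. The Hilbert–Schmidt norm of positive operators is monotone and bounded by the trace. So Lemma 2(iii) gives $\|\mathrm{Cov}(\mathcal V_2\mid\mathcal G)\|_F\lesssim\theta$ on $\mathcal E$.

By the conditional independence of $\mathcal V_2$ from $(\xi,\mathcal V_1)$, given $\mathcal G$ we have

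$$d_{TV}(\xi+\mathcal V_1+\mathcal V_2,\xi)\le d_{TV}(\xi+\mathcal V_1,\xi)+d_{TV}(\xi+\mathcal V_2,\xi).$$

Lemma 3 gives $d_{TV}(\mathbb P_0,\mathbb P_1)\le0.01+O(\theta)$, uniformly in $T$. Fix a small $\theta$ and conclude as in Corollary 1. ∎

### E. Proof of Proposition 1

(a) Choose $\gamma'\in(\alpha(A_*)^+,\gamma)$ and $c$ such that $\|e^{A_*t}\|\le ce^{\gamma't}$. By Gronwall's inequality, the transition matrix of $A_*+\Delta$ from $s$ to $t$ has norm at most $ce^{c\epsilon/\gamma}e^{\gamma'(t-s)}$. Thus $\mathbb E\|X_t\|^2\lesssim\kappa^2e^{2\gamma't}$, so (5) holds for $h=T$. Now apply (8).

(b) Write $\alpha,\beta$ for $\alpha(A_*),\beta(A_*)$, and put $Y_t=e^{-A_*t}X_t$. Then

$$dY=e^{-A_*t}\Delta_te^{A_*t}\,Y\,dt+e^{-A_*t}dN.$$

The coefficient of $Y$ is integrable, since $\gamma>\alpha-\beta$. So its fundamental matrix converges to an invertible limit. Hence $Y_t$ is bounded in mean square, and converges almost surely to a nondegenerate Gaussian vector $Y_\infty$. For $V_T=\int_0^TX_tX_t^\top dt$, it follows that

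$$e^{-A_*T}V_Te^{-A_*^\top T}\longrightarrow\int_0^\infty e^{-A_*s}Y_\infty Y_\infty^\top e^{-A_*^\top s}ds.$$

The limit is almost surely positive definite, because almost every vector is cyclic for $A_*$. The least squares error is

$$\Big(\int_0^T\Delta_tX_tX_t^\top dt\Big)V_T^{-1}+C\Big(\int_0^TX_t\,d\mathbb W_t^\top\Big)^\top V_T^{-1}.$$

The first term has norm at most

$$\|\Delta X\|_{L^2[0,T]}\,\lambda_{\min}(V_T)^{-1/2}=O_P\big(e^{((\alpha-\gamma)^+-\beta)T+o(T)}\big).$$

By the Itô isometry, $e^{-A_*T}\int_0^TX_t\,d\mathbb W_t^\top$ is bounded in mean square. So the second term is $O_P(\|e^{-A_*T}\|)$. Both terms decay exponentially. ∎

## VI. Illustrations

For fixed $\kappa$ and $\epsilon$, and $\gamma<\gamma_*$, Theorem 1 gives the following orders as $T\to\infty$.

| Transient | $m_n$ | Minimax squared error |
|---|---|---|
| Analytic | $n$ | $1/\log T$ |
| Quasi-analytic | $n\log(e+n)$ | $1/\log\log T$ |
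| Not quasi-analytic | $n\log^2(e+n)$ | $1$ |
| Gevrey, $s>1$ | $n^s$ | $1$ |

Consider the reactor matrix used in [1], with all entries treated as unknown. Its characteristic polynomial is $(x+1)(x+2)(x+3)+6z$. For $z=5$ and $z=10$, it is stable and marginally stable, respectively. The squared error can then be made $O(1/T)$ for every $\gamma>0$.

For $z=15$, the real parts of the eigenvalues are approximately $0.278$ and $-6.556$, so $\gamma_*\approx0.278$. With a Gevrey transient that decays more slowly, the optimal squared error levels off at the order

$$\frac1{\kappa^2\log\big(e+1/(\kappa\epsilon)\big)}.$$

Observing the system beyond a time of order $\log(e+1/(\kappa\epsilon))$ improves the worst-case error by at most a constant factor.

## VII. Conclusion and Future Work

Instability makes open-loop identification sensitive to departures from time-invariance that are arbitrarily small, smooth, and exponentially decaying. Below a spectral threshold on the decay rate, the information in a trajectory is a partial sum of the Denjoy–Carleman series. Consistent estimation is then possible exactly for quasi-analytic classes, and in general it needs an input of unbounded power.

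Open questions include the exact asymptotic constant, adaptation to an unknown sequence $M$, and the cases in Remark 2. Our lower bounds concern exogenous inputs, so it is also natural to ask how little feedback suffices to restore the usual rate.

## Appendices

Appendices A, B, and C prove Lemmas 1, 2, and 3, respectively.

### A. Proof of Lemma 1

On a block of length $\ell$, let $\|f\|_{(j)}$ be the $L^2$ distance from $f$ to the polynomials of degree less than $j$. In particular, $\|f\|_{(0)}$ is the $L^2$ norm. By Bessel's inequality, a block of degree $d$ contributes at most $\|X-N\|_{(d)}^2$ and $\|\Delta X\|_{(d)}^2$ to the two sums.

For absolutely continuous $f$, (7) gives $\langle f,P_j\rangle=a_j\langle f',P_{j-1}\rangle-a_{j+1}\langle f',P_{j+1}\rangle$. Since $a_j$ decreases and $2a_j\le\ell/j$, we obtain

$$\|f\|_{(j)}\le\frac\ell j\,\|f'\|_{(j-1)},\qquad j\ge1. \tag{12}$$

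We also use $\mathbb E\|X_t\|^2\lesssim\kappa^2e^{2L_1t}$ and

$$(2L_1/K)^ne^{L_1n}\le4^{-n}K_0/K,\qquad n\ge1. \tag{13}$$

*1) The first block.* Here $d=Kh$. The function $Q=X-N$ satisfies $Q'=A_*Q+A_*N+\Delta X$. For $d/2<j\le d$, (12) gives

$$\|Q\|_{(j)}\le\frac{2L_1}K\|Q\|_{(j-1)}+\frac2K\big(L_1\|N\|_{(d/2)}+\|\Delta X\|_{(0)}\big).$$

Iterating $d/2\ge h$ times, we get

$$\|Q\|_{(d)}\le\Big(\frac{2L_1}K\Big)^h\|Q\|_{(0)}+\frac4K\big(L_1\|N\|_{(d/2)}+\|\Delta X\|_{(0)}\big).$$

We have $\mathbb E\|Q\|_{(0)}^2\lesssim\kappa^2e^{2L_1h}$. By (7) and the Itô isometry, $\mathbb E\|N\|_{(d/2)}^2\lesssim\kappa^2\sum_{j\ge d/2}h^2/j^2\lesssim\kappa^2h$. With (5) and (13), this gives $\mathbb E\|Q\|_{(d)}^2\lesssim\kappa^2h/K^2$. The contribution to the second sum is bounded by (5).

*2) The block $[n-1,n]$.* Here $d\ge Km_n\ge2n$. Put $A(t)=A_*+\Delta_t$, so that $\|A^{(j)}(t)\|\le L_1M_j$. Write $X=f+\widetilde X$, where $f'=A(t)f$ and $f(n-1)=X_{n-1}$. Then

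$$\mathbb E\|f\|_{(0)}^2\lesssim\kappa^2e^{2L_1n},\qquad\mathbb E\|\widetilde X\|_{(0)}^2\lesssim\kappa^2.$$

As is classical [18], $f$ inherits the smoothness of $A$. Specifically, $\|f^{(j)}(t)\|\le L_1^jM_j\|f(t)\|$ for all $j$. Indeed, if this holds up to $j$, then Leibniz's rule and (2) give

$$\|f^{(j+1)}(t)\|\le(j+1)L_1^{j+1}M_j\|f(t)\|\le L_1^{j+1}M_{j+1}\|f(t)\|.$$

In the same way, $\|(\Delta f)^{(n)}(t)\|\le\epsilon(n+1)L_1^nM_n\|f(t)\|$. Apply (12) $n$ times and use $M_n\le m_n^n$, to get

$$\|f\|_{(d)}\le\Big(\frac{2L_1}K\Big)^n\|f\|_{(0)},\qquad\|\Delta f\|_{(d)}\le\epsilon(n+1)\Big(\frac{2L_1}K\Big)^n\|f\|_{(0)}.$$

Further, $(\widetilde X-N)'=A(t)\widetilde X$, so $\|\widetilde X-N\|_{(d)}\le L_1\|\widetilde X\|_{(0)}/d$. By (13),

$$\mathbb E\|X-N\|_{(d)}^2\lesssim\frac{\kappa^2}{K^2}\Big(16^{-n}+\frac1{m_n^2}\Big),\qquad
\mathbb E\|\Delta X\|_{(d)}^2\lesssim\kappa^2\epsilon^2\big((n+1)^216^{-n}+e^{-2\gamma n}\big).$$

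Summing over $n$, with $m_n\ge n$ and $\kappa\epsilon\le\bar\epsilon$, completes the proof. ∎

### B. Proof of Lemma 2

*1) Bandwidths.* The associated function [19] of $M$ is

$$\Theta(x)=\sum_j\big(\log(x/m_j)\big)^+=\max_{n\ge0}\log(x^n/M_n).$$

It increases continuously from $0$ to $\infty$ on $[m_1,\infty)$. Let $\omega$ be its inverse. Put $\nu=\min\{\mu/4,1/2\}$ and $\Omega_k=\lfloor\min\{k^2,\omega(\nu k)\}\rfloor\ge1$, for $k\ge1$. We claim that

$$\Omega_k^n\le e^{\nu k}M_n,\qquad\Omega_k\gtrsim k,\qquad\sum_{k\le T}\frac1{\Omega_k}\lesssim1+\sum_{n\le T}\frac1{m_n}. \tag{14}$$

The first bound follows from the definition of $\Theta$. The second holds because $M_n\ge n!$ gives $\Theta(x)\le x$. For the third, let $n_*$ be the number of $j$ with $m_j\le\omega(\nu T)$. Then

$$\nu T\ge\sum_{j\le n_*}\log\frac{m_{n_*}}{m_j}\ge\log\frac{n_*^{n_*}}{n_*!}\ge(n_*-1)\log2,$$

so $n_*\le T+1$. The substitution $s=\Theta(x)$ now gives

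$$\nu\sum_{k\le T}\frac1{\omega(\nu k)}\le\int_0^{\nu T}\frac{ds}{\omega(s)}=\sum_{j\le n_*}\int_{m_j}^{\omega(\nu T)}\frac{dx}{x^2}\le\sum_{j\le T+1}\frac1{m_j}.$$

Since $1/\Omega_k\le2/k^2+2/\omega(\nu k)$, the claim follows.

*2) Kernels.* With $\mathrm{sinc}\,x=(\sin x)/x$, let $\rho_k$ be the probability density proportional to $\mathrm{sinc}^4(\Omega_ks/4)\,e^{-s^2}$. Its normalizing factor is of order $\Omega_k$, so

$$\rho_k(s)\lesssim\Omega_k(1+\Omega_k|s|)^{-4}e^{-s^2}. \tag{15}$$

The sinc factor is the characteristic function of a random variable bounded by $\Omega_k$. So its $j$-th derivative is at most $\Omega_k^j\le e^{\nu k}M_j$ in absolute value. Cauchy's estimate on a circle of radius $2$ bounds the $j$-th derivative of $e^{-s^2}$ by $j!\,2^{-j}e^{-s^2+4|s|+4}\lesssim j!\,2^{-j}e^{-\mu|s|}$. Leibniz's rule and (2) yield

$$|\rho_k^{(n)}(s)|\lesssim\Omega_ke^{\nu k}M_ne^{-\mu|s|}. \tag{16}$$

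*3) Construction.* Divide $[k-1,k+1)$ into $2\Omega_k$ cells $J$ of length $1/\Omega_k$, with left endpoints $t_J$. The functions $g_i$ are

$$g_{k,J}(t)=e^{\mu k/2}\int_J\rho_k(t-s)\,ds.$$

By (16), $[g_{k,J}]_\mu\lesssim e^{-\mu k/4}$. These bounds are summable over $(k,J)$, because $\Omega_k\le k^2$.

Let $\Lambda_k(t)=(1-|t-k|)^+$. Define $\lambda_{k,J}(f)=e^{-\mu k/2}\Lambda_k(t_J)f_{t_J}$ for $k_0\le k\le T$, and zero otherwise. The bound on the coefficients in (i) follows from $\sum_{k\ge k_0}k^2e^{-\mu k}\lesssim e^{-\mu k_0/2}$.

We have $\bar f=\sum_{k=k_0}^T\rho_k*\widetilde f_k$, where $\widetilde f_k$ equals $\Lambda_k(t_J)f_{t_J}$ on each cell $J$ and vanishes elsewhere. By (15), the root mean square of the $k$-th term at time $t$ is $\lesssim e^{-((|t-k|-1)^+)^2}$. Hence $\sup_t\mathbb E\|\bar f_t\|^2\lesssim1$.

*4) Approximation error.* On $[0,T]$, we have $f-\bar f=\sum_{k=0}^TR_k$. Here $R_k=\Lambda_kf$ for $k<k_0$, and $R_k=\Lambda_kf-\rho_k*\widetilde f_k$ otherwise. Put

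$$\pi_k(t)=1+(t-k)^2,\qquad q_k=\mathbb E\int_0^T\pi_k(t)\|R_k(t)\|^2dt.$$

Clearly $q_k\lesssim1$ for $k<k_0$. Suppose $\mathbb E\|f_t-f_s\|^2\lesssim|t-s|^b$, with $b\in\{1,2\}$. For $k\ge k_0$, the same bound holds on the whole line for $\Lambda_kf$, extended by zero. Write

$$R_k(t)=\int\rho_k(s)\big((\Lambda_kf)(t)-\widetilde f_k(t-s)\big)\,ds.$$

The difference in parentheses has second moment $\lesssim(|s|+1/\Omega_k)^b$. As a function of $t$, it vanishes outside a set of measure at most $4$, on which $\pi_k(t)\lesssim1+s^2$. Jensen's inequality and (15) give

$$q_k\lesssim\int\rho_k(s)(1+s^2)(|s|+1/\Omega_k)^b\,ds\lesssim\Omega_k^{-b}.$$

Since $\sum_k1/\pi_k(t)\lesssim1$, the Cauchy–Schwarz inequality gives $\mathbb E\int_0^T\|f_t-\bar f_t\|^2dt\lesssim\sum_kq_k$. By (14), the choice $b=1$ completes (i), and $b=2$ proves (ii).

*5) Covariance.* In (iii), $R_k(t)$ is a linear functional of the restriction of $f$ to $[k-1,k+1]$. For $l\ge k+2$, the Markov property gives

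$$\mathbb E[R_k(t)R_l(s)]=\mathbb E\big[\mathbb E(R_k(t)\mid f_{k+1})\,\mathbb E(R_l(s)\mid f_{l-1})\big].$$

Both conditional expectations are linear in the conditioning variable. So for all $k,l$, the correlation of $R_k(t)$ and $R_l(s)$ is at most $e^{-c(|k-l|-2)^+}$ in absolute value. The Cauchy–Schwarz inequality, with weights $\pi_k(t)\pi_l(s)$, gives

$$\|\mathrm{Cov}(f-\bar f)\|_F^2=\int_0^T\!\!\int_0^T\Big(\sum_{k,l}\mathbb E[R_k(t)R_l(s)]\Big)^2ds\,dt\lesssim\sum_{k,l}e^{-2c(|k-l|-2)^+}q_kq_l\lesssim\sum_kq_k^2.$$

The last sum is bounded, because $q_k\lesssim1/(k+1)$ by (14). ∎

### C. Proof of Lemma 3

In finite dimensions, consider a Gaussian law of mean $b$ and covariance $I+D$. Suppose $\|D\|_F\le1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, its Kullback–Leibler divergence from the standard Gaussian law is at most $(\|b\|^2+\|D\|_F^2)/2$. By Pinsker's inequality, the total variation distance is at most $\|b\|+2\|D\|_F$. This bound is trivial when $\|D\|_F>1/2$. It extends to sequences, since their total variation distance is the supremum of the distances between finite-dimensional marginals.

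For (ii), take $b=0$ and $D=\mathrm{Cov}(\mathcal V)$. For (i), write $\mathcal V=b+\mathcal K\xi$, so that $\mathbb E\|\mathcal V\|^2=\|b\|^2+\|\mathcal K\|_F^2$. We may assume $\|\mathcal K\|_F\le1$, as the claim is trivial otherwise. Then $D=\mathcal K+\mathcal K^\top+\mathcal K\mathcal K^\top$ satisfies $\|D\|_F\le3\|\mathcal K\|_F$, and the claim follows. ∎
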